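\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Brauer's Networks Beyond Polynomials:\\
A First Fundamental Theorem for Smooth\\ Symplectic and Lorentz Equivariant Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe all smooth equivariant maps between tensor spaces for $Sp(n)$, for $O(p,q)$, and for every other real reductive algebraic group. For a compact group, the theorems of Schwarz and Malgrange express these maps through finitely many polynomial invariants and covariants. For non-compact groups this description fails, even approximately. We show that two operations are missing: the signature of a symmetric form, and summation over the real roots of an equivariant polynomial system. For each input space and each finite $r$, Brauer contractions and these two operations give one fixed $C^r$ equivariant map after which the compact-group formula represents every smooth equivariant map exactly. Neither operation can be omitted, and $r$ cannot be infinite. Signatures alone suffice to approximate all continuous invariant functions.
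\end{abstract}

\section{Introduction}

A symmetry is built into a neural network so that the network searches only among functions with that symmetry. The construction is faithful to this aim only if all such functions remain within reach. Pearce--Crump \cite{PC} used the diagrams of Brauer \cite{Br} to find every \emph{linear} equivariant layer between tensor powers of $\R^n$ for $O(n)$, $SO(n)$ and $Sp(n)$, the last being motivated by Hamiltonian mechanics. Combined with tensor products, these layers give every \emph{polynomial} equivariant map. The question that remains is how to obtain the other equivariant maps.

For the compact groups $O(n)$ and $SO(n)$ the answer is classical. By theorems of Schwarz \cite{Sch} and Malgrange (see \cite{Po}), every smooth equivariant map has the form
\begin{equation}\label{eq:compact}
 f(x)=\sum_j F_j(\pi(x))\,Q_j(x).
\end{equation}
Here $\pi$ is a fixed finite list of polynomial invariants, the $Q_j$ are finitely many fixed polynomial equivariant maps, and the $F_j$ are smooth scalar functions. The $F_j$ are unconstrained, so they can be learned by multilayer perceptrons \cite{Ya,BV}.

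The same recipe is widely used for the Lorentz and symplectic groups \cite{Bo,Vi,Gr}, but for these groups it is incomplete. For instance, the quadratic Hamiltonians
\[
 (p_1^2+q_1^2)+(p_2^2+q_2^2)\qquad\text{and}\qquad (p_1^2+q_1^2)-(p_2^2+q_2^2)
\]
have the same polynomial $Sp(4)$-invariants, although only the first stays stable under all small quadratic perturbations. Lawrence and Harris \cite{LH} found a natural smooth equivariant map for $Sp(2)=SL(2,\R)$ that equivariant polynomials cannot approximate. They questioned whether this group has any universal equivariant architecture.

In this paper, we identify what is missing. A polynomial map that is equivariant for a real group is also equivariant for its complexification. Hence it cannot distinguish real orbits that lie in one complex orbit, and its output must be fixed by the complex symmetries of its input. Signatures repair the first defect and real roots repair the second. We prove that, for smooth maps, nothing else needs repair.

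Our contributions are the following.
\begin{enumerate}
\item We prove that closed orbits are separated by polynomial invariants and by signatures of symmetric forms built from Brauer contractions. One additional scalar activation therefore makes Brauer networks universal for continuous invariant functions.
\item We prove a Schwarz--Malgrange theorem for all real reductive algebraic groups: formula \eqref{eq:compact} becomes exact after a fixed, finite, equivariant preprocessing of the input. This gives exactly equivariant networks that approximate every smooth equivariant map together with any prescribed number of its derivatives.
\item We determine exactly which input spaces need no preprocessing, and we show that each of our ingredients is necessary in general.
\end{enumerate}

\section{Preliminaries}

Scalars are real unless we say otherwise, and \emph{smooth} means $C^\infty$. Fix an orthogonal $n\times n$ matrix $\Omega$ that is symmetric or skew-symmetric.

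\begin{defn}
A subgroup $G$ of $\{g\in GL(n): g^\top\Omega g=\Omega\}$ is \emph{admissible} if it is defined by polynomial equations and is closed under transposition. We write $G_\C$ for its Zariski closure in $GL(n,\C)$.
\end{defn}

The groups $Sp(n)$, $O(p,q)$ and $SO(p,q)$ are admissible. As in \cite{PC}, $Sp(n)$ denotes the real symplectic group acting on $\R^n$, with $n$ even.

A \emph{tensor space} is a finite direct sum of spaces $(\R^n)^{\otimes k}$, $k\ge0$, with its standard Euclidean inner product $(\cdot,\cdot)$. A \emph{module} is a $G$-stable subspace of a tensor space. Since $G$ is closed under transposition, the orthogonal projection onto a module is equivariant. Using $\Omega$, we regard duals of modules, and spaces of polynomials of bounded degree on modules, as modules.

Let $W$ and $U$ be modules. By Hilbert's finiteness theorem, the invariant polynomials on $W$ have finitely many homogeneous generators of positive degree,
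\[
 \pi=(\pi_1,\dots,\pi_m):W\to\R^m .
\]
The polynomial equivariant maps $W\to U$ are generated over the invariants by finitely many homogeneous maps $Q_j$. We use the same letters for every module, as the argument shows which one is meant.

The \emph{signature} $\sig B$ of a real symmetric matrix is the number of its positive eigenvalues minus the number of its negative eigenvalues. It satisfies
\begin{equation}\label{eq:sigprod}
 \sig(B\otimes B')=\sig B\cdot\sig B'.
\end{equation}

\section{Brauer Networks, Signatures and Root Layers}

A homogeneous polynomial equivariant map of degree $d$ is a linear equivariant map applied to $x^{\otimes d}$. For the classical groups it is therefore a combination of the matrices attached to Brauer diagrams, together with the determinant diagrams for the special orthogonal groups \cite{PC,Gr}. For these groups, every polynomial equivariant map below can be read as a network of Brauer layers and tensor products.

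\begin{defn}
A \emph{covariant form} on $W$ is a polynomial map $B$ from $W$ to the symmetric matrices on some tensor space, such that $B(gx)=g^{-\top}B(x)g^{-1}$ for all $g\in G$. For an integer $r\ge0$, the \emph{signature activation} is
\[
 \sigma_r(B)=\sig(B)\,\det(B)^{r+1}.
\]
\end{defn}

Elements of $G$ have determinant $\pm1$, so $\det B(x)$ and $\sig B(x)$ are both invariant. The function $\sigma_r$ is $C^r$, because the signature is locally constant where the determinant is non-zero.

\begin{defn}\label{def:root}
Let $X$ and $Y$ be tensor spaces. Let $P$ and $Q$ be polynomial equivariant maps from $X\oplus Y$ to tensor spaces, and let $B$ be a covariant form on $X\oplus Y$. A point $w\in Y$ is a \emph{simple root} over $x\in X$ if $P(x,w)=0$ and the derivative $D_wP(x,w)$ is injective. The associated \emph{root layer} is
\begin{equation}\label{eq:root}
 x\longmapsto \sum_{w\text{ a simple root over }x}\sig B(x,w)\;Q(x,w).
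\end{equation}
A \emph{root network} is a finite sequence of root layers, each of which may use the input and all earlier outputs. A root network on a module is the restriction of one on the surrounding tensor space.
\end{defn}

Simple roots are isolated points of real algebraic sets of bounded degree, so their number is bounded independently of $x$. Hence root networks are well defined and semialgebraic \cite{BCR}. They are equivariant because $g$ maps the simple roots over $x$ to those over $gx$.

Taking $Y=0$ and $P=0$ gives all polynomial equivariant maps and all signatures of covariant forms. On scalars, we obtain $\max(t,0)=\frac12(t+t\sgn t)$. The equations $tw=1$ and $w^d=t$ give $1/t$ and $t^{1/d}$ for $t>0$. An individual root layer may be discontinuous, so the regularity of our networks is part of what we must prove.

\section{A Spanning Set for the Smooth Equivariant Maps}

In this section $G$ is admissible and $W$ is a module. The three theorems are proved in the Technical Appendix. We begin with invariants.

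\begin{theorem}[Separation by signatures]\label{thm:sig}
Suppose that $x,x'\in W$ lie in distinct closed orbits and that $\pi(x)=\pi(x')$. Then there is a covariant form $B$ on $W$ such that $B(x)$ and $B(x')$ are non-singular and have different signatures.
\end{theorem}

\begin{corollary}[Universality for invariants]\label{cor:inv}
Fix $r\ge0$. Every continuous invariant function on $W$ can be approximated, uniformly on any compact set, by functions
\[
 x\longmapsto F\bigl(\pi(x),\sigma_r(B_1(x)),\dots,\sigma_r(B_k(x))\bigr),
\]
where the $B_i$ are covariant forms and $F$ is a multilayer perceptron with any fixed continuous non-polynomial activation.
\end{corollary}

\begin{proof}
Continuous invariants are constant on orbit closures, and each orbit closure contains a closed orbit \cite{RS}. By Theorem~\ref{thm:sig}, two points that are separated by a continuous invariant are separated by $\pi$ or by some $\sigma_r\circ B$. The Stone--Weierstrass theorem gives the claim with $F$ a polynomial. We then approximate $F$ by a perceptron \cite{Pi}.
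\end{proof}

Our main result treats arbitrary tensor outputs and involves no approximation.

\begin{theorem}[First fundamental theorem for smooth maps]\label{thm:main}
For every integer $r\ge0$ there are a tensor space $Z$ and a root network $\Phi:W\to Z$ of class $C^r$ with the following property. For every module $U$, every smooth equivariant map $f:W\to U$ can be written as
\begin{equation}\label{eq:main}
 f(x)=\sum_j F_j\bigl(\pi(\Phi(x))\bigr)\,Q_j(\Phi(x))\qquad\text{for all }x\in W,
\end{equation}
with smooth functions $F_j:\R^m\to\R$. Here $\pi$ and the $Q_j:Z\to U$ are the polynomial generators on $Z$.

Moreover, for every $U$ and every finite $\ell$ there is a finite $s$ such that each equivariant map of class $C^s$ has the form \eqref{eq:main} with $F_j$ of class $C^\ell$.
\end{theorem}

The map $\Phi$ depends on neither $f$ nor $U$. Conversely, every choice of smooth $F_j$ in \eqref{eq:main} gives an equivariant map of class $C^r$. Thus a map is smooth and equivariant if and only if, for every $r$, it has the form \eqref{eq:main} with smooth $F_j$.

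\begin{corollary}[Universality for equivariant maps]\label{cor:univ}
Fix $\Phi$ as in Theorem~\ref{thm:main}, and let the $F_j$ range over multilayer perceptrons with a fixed smooth non-polynomial activation. The resulting networks are exactly equivariant on all of $W$. They approximate every smooth equivariant map, with its derivatives of order at most $r$, uniformly on compact sets.
\end{corollary}

\begin{proof}
These perceptrons approximate each $F_j$ in $C^r$ on compact sets \cite{Pi}. Apply the chain rule.
\end{proof}

We can also say when $\Phi$ may be omitted.

\begin{theorem}[When polynomials suffice]\label{thm:crit}
The following are equivalent.
\begin{enumerate}
\item[(i)] For every module $U$, every smooth equivariant map $W\to U$ has the form \eqref{eq:compact} with smooth $F_j$.
\item[(ii)] The map $\pi$ separates the closed orbits in $W$, and the stabiliser in $G$ of each point with closed orbit is Zariski dense in its stabiliser in $G_\C$.
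\end{enumerate}
\end{theorem}

\begin{corollary}[Vector inputs]\label{cor:vec}
Let $G$ be $Sp(n)$ or $O(p,q)$. Every smooth equivariant map from $(\R^n)^{\oplus d}$ to a tensor space is a finite combination of polynomial equivariant maps, with coefficients that are smooth functions of the products $v_i^\top\Omega v_j$ of the inputs.
\end{corollary}

\begin{proof}
The products generate the invariants, so it suffices to check (ii). Suppose that the form $\Omega$ has a non-zero radical on the span of a tuple. Scale the radical by $t$ and a dual isotropic subspace by $1/t$, while fixing a complement of the radical in the span. As $t\to0$ we reach a tuple of smaller rank, so the orbit is not closed.

Tuples with closed orbit therefore have non-degenerate span. By Witt's theorem, two such tuples with equal products lie in one orbit. The stabiliser of such a tuple is the full isometry group of the $\Omega$-orthogonal complement of its span. This group is Zariski dense in the corresponding complex isometry group.
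\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is sharp in three respects, all visible for $Sp(2)$. It fails if the signature is removed from \eqref{eq:root}. It fails if only layers with $Y=0$ are allowed. Both failures persist when arbitrary functions may be applied to scalars. Finally, no smooth equivariant map of any kind can serve as $\Phi$ in general. The proofs are in Appendix~\ref{app:ex}.
\end{remark}

\section{Features, Biases, Local Symmetries and Other Groups}

Feature channels are repeated summands of a tensor space, and biases are equivariant polynomials of degree zero. Both are therefore already included. A product of admissible groups is admissible in block diagonal form, and external tensor products of modules are modules for it. Hence the results also hold for the local symmetries of \cite{PC}.

By Mostow \cite{Mo}, the group of real points of any reductive algebraic group can be realised as a matrix group that is closed under transposition. The embedding $g\mapsto\operatorname{diag}(g,g^{-\top})$ makes it admissible, and every rational representation becomes a module. So the theorems hold for all real reductive algebraic groups. The connected Lorentz group $SO^+(1,3)$ is covered through its double cover $SL(2,\C)$, viewed as a real algebraic group. In that case the hidden tensors may be spinors. For example, the time orientation of a timelike vector is read from the signature of the associated Hermitian $2\times2$ matrix.

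\section{Related Work}

On the mathematical side, the compact case of our main theorem is due to Schwarz \cite{Sch} and Malgrange \cite{Po}. The outline of our induction, through stabilisers, Taylor series and polar coordinates, follows Schwarz. For reductive groups, Luna \cite{Lu76} studied the smooth invariants that factor through the polynomial ones. Our concern is with all smooth invariants and equivariant maps, including those that do not factor.

Closed real orbits were studied by Borel and Harish-Chandra \cite{BH}, Birkes \cite{Bi}, and Richardson and Slodowy \cite{RS}. The real slice theorem is due to Luna \cite{Lu75}. We include a short proof based on orbit convexity, an idea used in the work of Heinzner and Schwarz \cite{HS}. Real orbits inside a complex orbit are classified by Galois cohomology, and Adams and Ta\"ibi \cite{AT} describe this cohomology by conjugacy classes of involutions. The first half of our proof of Theorem~\ref{thm:sig} is a concrete form of that description. The second half turns it into signatures of polynomial covariants. Scalar sums of signs over real roots are the classical Tarski queries \cite{BPR}, and \eqref{eq:root} is a tensor-valued version of them.

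On the machine learning side, Yarotsky \cite{Ya} proved universality for compact groups. Bogatskiy et al.\ \cite{Bo} and Batatia et al.\ \cite{Ba} proposed architectures for non-compact groups that are based on equivariant polynomials. Villar et al.\ \cite{Vi} treated vector inputs. Blum-Smith and Villar \cite{BV} explain Malgrange's method, which covers smooth maps when the group is compact. The closest positive result is that of Gregory et al.\ \cite{Gr}, who parametrise the equivariant tensor maps for $Sp(n)$ and $O(p,q)$ that are \emph{entire} functions. Corollary~\ref{cor:vec} extends their formula for vector inputs to all smooth maps, and Theorem~\ref{thm:main} treats smooth maps of general tensors.

Limitations of polynomial features were shown by Lawrence and Harris \cite{LH}. Hume, Bamberger and Bronstein \cite{HBB} observe that such features force equivariance under the Zariski closure of the intended group. Corollary~\ref{cor:univ} shows that, for smooth targets, these limitations can always be removed while keeping exact equivariance and any finite order of differentiability.

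\section{Limitations, Discussion, and Future Work}

Our results concern expressivity. We give no bound on the number of layers of $\Phi$ or on the tensor orders that it uses, and we make no claim that it can be evaluated efficiently. Since $\Phi$ has no learnable parameters, it needs to be evaluated only once for each data point. Small explicit choices of $\Phi$ for particular inputs, such as Taylor coefficients of Hamiltonians, would be of practical interest.

For non-scalar outputs we require the target to be sufficiently differentiable. Some such assumption is needed by any $C^1$ architecture. If $\R^\times$ acts by scaling on $\R^2$ and on $\R$, then every $C^1$ equivariant map $\R^2\to\R$ is linear, whereas $(x_1^3+x_2^3)^{1/3}$ is continuous and equivariant. We have not tried to optimise the loss of derivatives from $s$ to $\ell$.

\section{Conclusion}

Brauer diagrams account for the equivariant maps that extend to the complex group. We have shown that signatures and real roots account for the remaining smooth ones. With these two operations, the symplectic and Lorentz groups admit the same kind of architecture as the compact groups: finitely many fixed equivariant features, combined with unconstrained learnable functions of finitely many invariants.

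\appendix
\section*{Technical Appendix}

\section{Minimal Vectors and Polynomial Extension}

Let $\g=\mathfrak k\oplus\mathfrak p$ be the splitting of the Lie algebra of $G$ into skew-symmetric and symmetric matrices. Put $K=G\cap O(n)$ and $K_c=G_\C\cap U(n)$. The Lie algebra of $K_c$ is $\mathfrak k\oplus i\mathfrak p$, and the real matrices in $G_\C$ are exactly the elements of $G$. For $x\in W$, write $H_x$ and $S_x$ for its stabilisers in $G$ and $G_\C$.

We use the following classical facts.
\begin{enumerate}
\item[(F1)] We have $G=K\exp\mathfrak p$. A complex algebraic group that is closed under conjugate transposition is reductive, and its unitary elements are Zariski dense in it \cite{Mo,BH}. The invariants of a complex reductive group separate its closed orbits.
\item[(F2)] Suppose that $x\in W\otimes\C$ is orthogonal to $Xx$ for every Hermitian $X\in\g\otimes\C$. Then $G_\C x$ is closed, its points of least norm form the set $K_cx$, and the stabiliser of $x$ is closed under conjugate transposition \cite{KN}.
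\item[(F3)] The real points of a closed $G_\C$-orbit form finitely many $G$-orbits, all of them closed \cite{BH}.
\end{enumerate}

For $X\in\mathfrak p$, the function $t\mapsto|e^{tX}x|^2$ is a non-negative combination of exponentials, so it is convex. We call $x$ \emph{minimal} if $|x|\le|gx|$ for all $g\in G$. By convexity and (F1), this holds exactly when $(Xx,x)=0$ for all $X\in\mathfrak p$. The minimal vectors thus form a closed cone. Every orbit closure contains one, namely a point of least norm.

Let $D=2\prod_i\deg\pi_i$ and define
\[
 \rho(x)=\Bigl(\sum_i\pi_i(x)^{D/\deg\pi_i}\Bigr)^{1/D}.
\]
This function is invariant, it satisfies $\rho(tx)=|t|\rho(x)$, and $\rho^D$ is a polynomial.

\begin{lemma}\label{lem:min}
Let $x\in W$ be minimal.
\begin{enumerate}
\item[(a)] The orbit $G_\C x$ is closed, $S_x\cap K_c$ is Zariski dense in $S_x$, and $H_x$ is admissible.
\item[(b)] The set $C_x=\{x'\in W:\pi(x')=\pi(x),\ |x'|\le|x|\}$ equals $K_cx\cap W$. It is the set of minimal vectors with invariants $\pi(x)$, and it is a finite union of $K$-orbits.
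\item[(c)] We have $|x|\le c_W\,\rho(x)$ for a constant $c_W$ independent of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Hermitian elements of $\g\otimes\C$ form $i\mathfrak k\oplus\mathfrak p$. Since $x$ is real, it is orthogonal to $\mathfrak kx$, so (F2) applies. The group $S_x$ is closed under complex conjugation, and hence also under transposition.

(b) Suppose that $\pi(x')=\pi(x)$, and let $x''$ have least norm in $\overline{Gx'}$. The closed orbits $G_\C x''$ and $G_\C x$ have the same invariants, so they coincide, and $x''\in K_cx$ by (F2). Thus $|x'|\ge|x|$. Equality holds exactly when $x'$ is minimal, and then $x'\in K_cx$. This proves the two descriptions of $C_x$.

It follows that $C_x$ is the fixed set of complex conjugation on the compact manifold $K_cx$. So it is a compact submanifold whose tangent space at $x'$ is $(\mathfrak k\oplus i\mathfrak p)x'\cap W=\mathfrak kx'$. The $K$-orbits are therefore open in $C_x$, and there are finitely many.

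(c) If $\rho(x)=0$, then $0\in C_x$, so $x=0$. The bound follows by homogeneity and the compactness of the set of minimal unit vectors.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $Y,Z_1,Z_2$ be modules, and let $w_0\in Y$ have closed $G_\C$-orbit. Let $Q:Z_1\to Z_2$ be a real polynomial map whose complexification is $S_{w_0}$-equivariant. Then there is a $G$-equivariant polynomial map $\widetilde Q:Y\oplus Z_1\to Z_2$ such that
\[
 \widetilde Q(gw_0,z)=gQ(g^{-1}z)\qquad(g\in G).
\]
\end{lemma}

\begin{proof}
With $g\in G_\C$, the formula defines a regular equivariant map on the closed subvariety $G_\C w_0\times(Z_1\otimes\C)$. Extend it to a polynomial map and average over $K_c$. Then take the real parts of the coefficients. This preserves $G$-equivariance and the value at $w_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sig}}

We may assume that $x$ and $x'$ are minimal. By Lemma~\ref{lem:min}(b), $x'=ux$ for some $u\in K_c$.

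Let $G_\C$ act diagonally on the complexification $E_\C$ of $E=\R^n\oplus\R^n$, and put
\[
 \eta=\begin{pmatrix}0&\Omega\\ \Omega^\top&0\end{pmatrix}.
\]
This matrix is real and symmetric, $\eta^2=1$, and $g^\top\eta g=\eta$ for all $g\in G_\C$. Consequently
\begin{equation}\label{eq:conj}
 \eta k\eta=k^{-\top}=\bar k\qquad(k\in K_c).
\end{equation}
The group $S_c=S_x\cap K_c$ is stable under complex conjugation. Hence $L=S_c\cup S_c\eta$ is a compact group of unitary operators on $E_\C$, all of which preserve the bilinear form $\eta$. As $x$ and $x'$ are real, $\bar ux=ux$, and so
\[
 \eta':=u^{-1}\eta u=u^{-1}\bar u\,\eta\in L .
\]

\emph{The involutions $\eta$ and $\eta'$ are not conjugate in $L$.} Suppose that $\eta'=l\eta l^{-1}$. Replacing $l$ by $l\eta$ if necessary, we may take $l\in S_c$. Then $ul$ commutes with $\eta$, so it is real by \eqref{eq:conj}. Thus $ul\in G$ and $ulx=x'$, a contradiction.

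It follows that $\chi(\eta)\ne\chi(\eta')$ for some irreducible character $\chi$ of $L$. Both values are real, since both elements are involutions. The representation $E_\C$ of $L$ is faithful and self-dual, so $\chi$ occurs in some tensor power $E_\C^{\otimes d}$ \cite[III.4]{BD}. For the rest of the proof, all operators act on this space.

Let $\Pi$ be the orthogonal projection onto the sum of the isotypic components of $\chi$ and $\bar\chi$. The traces $\tr(\eta\Pi)$ and $\tr(\eta'\Pi)$ are the same positive multiple of $\chi(\eta)$ and $\chi(\eta')$ respectively, so
\begin{equation}\label{eq:traces}
 \tr(\eta\Pi)\ne\tr(\eta'\Pi).
\end{equation}
We have $\Pi=\int_L\varphi(l)\,l\,dl$, where $\varphi$ is a multiple of $\chi+\bar\chi$. Since $\varphi(l^{-1})=\varphi(l)$ and $l^\top=\eta l^{-1}\eta$, we get $\Pi^\top=\eta\Pi\eta=\Pi$. Being symmetric and Hermitian, $\Pi$ is real.

Set $B_0=\eta(2\Pi-1)$. This is a real symmetric orthogonal matrix. It satisfies $k^\top B_0k=B_0$ for all $k\in S_c$, and hence for all $k\in S_x$. By Lemma~\ref{lem:ext} with $Z_1=0$, there is a covariant form $B$ with $B(x)=B_0$. Polynomial equivariance extends to $G_\C$, so
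\[
 B(x')=u^{-\top}B_0u^{-1}=\eta\,u(2\Pi-1)u^{-1}.
\]
Both $B(x)$ and $B(x')$ are real, symmetric and unitary. Their eigenvalues are $\pm1$, so their signatures equal their traces:
\[
 \sig B(x)=2\tr(\eta\Pi)-\tr\eta,\qquad \sig B(x')=2\tr(\eta'\Pi)-\tr\eta .
\]
These differ by \eqref{eq:traces}. \qed

\section{Reduction to a Stabiliser by Root Layers}\label{app:local}

Throughout this section, $x_0\in W$ is minimal and $H=H_{x_0}$. Let $N\subset W$ be the orthogonal complement of $\g x_0$, which is an $H$-module. Let $\pi_N$ be the list of generating $H$-invariants on $N$, and put $N_\varepsilon=\{v\in N:|\pi_N(v)|<\varepsilon\}$. The first lemma is the real slice theorem \cite{Lu75}.

\begin{lemma}\label{lem:slice}
For all small $\varepsilon>0$, the map $\mu:G\times_HN_\varepsilon\to W$ given by $\mu[g,v]=g(x_0+v)$ is a diffeomorphism onto an open set.
\end{lemma}

\begin{proof}
Given $\delta>0$, Lemma~\ref{lem:min}(c) for $H$ shows that, if $\varepsilon$ is small, then every $H$-orbit in $N_\varepsilon$ meets the ball $|v|<\delta$. The derivative of $\mu$ is invertible at $[1,0]$. By equivariance, $\mu$ is therefore a local diffeomorphism on all of $G\times_HN_{\varepsilon_0}$ for some $\varepsilon_0>0$. For injectivity it suffices to find $\delta>0$ such that
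\begin{equation}\label{eq:inj}
 g(x_0+v)=x_0+v',\quad v,v'\in N,\quad |v|,|v'|<\delta\qquad\Longrightarrow\qquad g\in H .
\end{equation}

The map $\mu$ is injective on the compact set $\{[k,0]:k\in K\}$, and hence on an open neighbourhood $\mathcal U$ of this set in $G\times_HN_{\varepsilon_0}$. By Lemma~\ref{lem:min}(b), there are disjoint open sets $V_1$ and $V_2$ with $Kx_0\subset V_1\subset\mu(\mathcal U)$ and $C_{x_0}\setminus Kx_0\subset V_2$. By compactness, we can choose $\delta$ so that the following hold for all $v\in N$ with $|v|<\delta$:
\begin{itemize}
\item $x_0+v\in V_1$, and $[k,v]\in\mathcal U$ for all $k\in K$;
\item every $x$ with $\pi(x)=\pi(x_0+v)$ and $|x|\le|x_0|+\delta$ lies in $V_1\cup V_2$.
\end{itemize}

In \eqref{eq:inj}, write $g=ke^X$ with $k\in K$ and $X\in\mathfrak p$. By convexity, the path $x_t=e^{tX}(x_0+v)$, $0\le t\le1$, has norm at most $|x_0|+\delta$. It therefore lies in $V_1\cup V_2$, and by connectedness it lies in $V_1$. Its lift $[e^{tX},v]$ and its lift to $\mathcal U$ agree at $t=0$. Lifts through a local diffeomorphism are unique, so they agree at $t=1$. Now $[e^X,v]$ and $[k^{-1},v']$ are points of $\mathcal U$ with the same image. They are equal, and so $g\in H$.
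\end{proof}

\begin{lemma}\label{lem:cut}
Let $O$ be an invariant open set containing $x_0$, and let $r\ge0$. There is a scalar root network $c\ge0$ of class $C^r$ with $c(x_0)>0$ and with closed support contained in $O$. There is also a smooth invariant $c\ge0$ with these last two properties. If $\pi$ separates closed orbits, then $O$ contains $\{x:|\pi(x)-\pi(x_0)|\le\delta\}$ for some $\delta>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:min}(b), (F3) and Theorem~\ref{thm:sig}, there is a finite list $a=(\pi,\sigma_r\circ B_1,\dots,\sigma_r\circ B_k)$ such that every minimal $x$ with $a(x)=a(x_0)$ lies in $Gx_0$. If $\pi$ separates closed orbits, we take $a=\pi$.

We claim that $\{|a-a(x_0)|\le\delta\}\subset O$ for some $\delta>0$. Otherwise there are points $x_i\notin O$ with $a(x_i)\to a(x_0)$. The complement of $O$ is closed and invariant, so we may take the $x_i$ to be minimal. By Lemma~\ref{lem:min}(c), a subsequence converges to a minimal $x\notin O$ with $a(x)=a(x_0)$. This is a contradiction.

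Now take $c=\max(\delta^2-|a-a(x_0)|^2,0)^{r+1}$. For the smooth version, use $\sig(B)\exp(-1/\det(B)^2)$ in place of $\sigma_r(B)$, and a smooth bump function of $a$.
\end{proof}

The next lemma is where roots and signatures work together. It computes an equivariant map to $G/H$, in a form that polynomials can use.

\begin{lemma}\label{lem:frame}
There are a tensor space $Y$, a point $w_0\in Y$, an invariant open set $O\ni x_0$ and a root network $R:W\to Y$ with the following properties.
\begin{enumerate}
\item[(a)] The orbit $G_\C w_0$ is closed, and $S_{w_0}$ is the Zariski closure $H_\C$ of $H$.
\item[(b)] We have $R(x_0)=w_0$. Near each point of $O$ we have $R(x)=g(x)w_0$ for a smooth map $g$ with values in $G$.
\item[(c)] For every root network $\Psi$ for the group $H$, there is a root network $\widetilde\Psi$ for $G$ such that $\widetilde\Psi(gw_0,x)=g\Psi(g^{-1}x)$ for all $g\in G$. If $\Psi$ is polynomial, then $\widetilde\Psi$ can be taken to be polynomial.
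\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ act on $n\times n$ matrices by left multiplication. Let $z_0$ be a finite list of generators of the $H$-invariant polynomials on this space, regarded as a point of a tensor space. If $g\in G_\C$ fixes $z_0$, then all $H_\C$-invariants agree at the matrices $1$ and $g^{-1}$. The orbits $H_\C$ and $H_\C g^{-1}$ are closed, so they coincide by (F1). Thus $w_0=(x_0,z_0)$ has complex stabiliser $H_\C$.

The groups $H_\C$ and $S_{x_0}$ have the same Lie algebra, so $G_\C w_0$ and $G_\C x_0$ have the same dimension. An orbit in the boundary of $G_\C w_0$ would have smaller dimension, and would project onto the closed orbit $G_\C x_0$. This is impossible, so $G_\C w_0$ is closed.

(c) Every $H$-equivariant polynomial map is $H_\C$-equivariant. Apply Lemma~\ref{lem:ext} to the maps $P$, $B$ and $Q$ in each layer of $\Psi$, and give every layer the point of $Y$ as an additional input. The resulting network is $G$-equivariant, and it equals $\Psi$ when that input is $w_0$.

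(b) Let $O=G(x_0+N_\varepsilon)$, with $\varepsilon$ as in Lemma~\ref{lem:slice}. On $O$, define $R(g(x_0+v))=gw_0$. This map has the properties in (b). It remains to compute it on $O$ by a root network.

Choose $d$ so that the real polynomials of degree at most $d$ vanishing on $G_\C w_0$ generate the ideal of this orbit. They form a module, and evaluating them gives a polynomial equivariant map $P_1$ on $Y$. Let $\Lambda$ be the orthogonal projection of $W$ onto $\g x_0$. Lemma~\ref{lem:ext} gives a polynomial equivariant map $P_2$ and a polynomial invariant $\beta$ with
\begin{align*}
 P_2(x,gw_0)&=g\,\Lambda(g^{-1}x-x_0),\\
 \beta(x,gw_0)&=\varepsilon^2-\bigl|\pi_N\bigl((1-\Lambda)(g^{-1}x-x_0)\bigr)\bigr|^2 .
\end{align*}
Put $P=(P_1,P_2)$. For $w=gw_0$, the conditions $P(x,w)=0$ and $\beta(x,w)>0$ say that $g^{-1}x\in x_0+N_\varepsilon$. By Lemma~\ref{lem:slice}, for $x\in O$ the point $R(x)$ is the only $w\in Gw_0$ that satisfies them.

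This root is simple. By equivariance, it suffices to check this when $x=x_0+v$ and $w=w_0$. The kernel of $DP_1(w_0)$ is $\g w_0$, because orbits are smooth varieties. For $\xi\in\g$, the derivative of $P_2$ in the direction $\xi w_0$ is $-\Lambda(\xi x)$. If this vanishes, then $\xi x\in N$. As the derivative of $\mu$ at $[1,v]$ is injective, $\xi$ then lies in the Lie algebra of $H$, and so $\xi w_0=0$.

Therefore, for $x\in O$,
\[
 R(x)=\sum_{w\text{ a simple root over }x}\mathbf 1[w\in Gw_0]\;\mathbf 1[\beta(x,w)>0]\;w .
\]
The second indicator is $\frac12(\sgn\beta+(\sgn\beta)^2)$. Every root is a real point of $G_\C w_0$. By (F3) and Theorem~\ref{thm:sig}, finitely many signatures of covariant forms separate the $G$-orbits of such points. So, on the roots, the first indicator is a polynomial in these signatures. By \eqref{eq:sigprod}, the product of the two indicators is a linear combination of signatures of covariant forms. Hence $R$ agrees on $O$ with a linear combination of root layers.
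\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a version with parameters. Let $G$ act trivially on $\R^e$, and let $0\le\ell\le\infty$. We say that $f:\R^e\times W\to U$ is \emph{$\ell$-represented by $\Phi$} on a subset of $W$ if
\[
 f(y,x)=\sum_jF_j\bigl(y,\pi(\Phi(x))\bigr)\,Q_j(\Phi(x))
\]
for all $y$ and all $x$ in that subset, with $F_j\in C^\ell(\R^e\times\R^m)$. An expression of this shape that uses other finite lists of polynomial invariants and equivariant maps can be rewritten in terms of the generators.

\medskip
\noindent\textbf{Claim.} \emph{For every module $W$ and every finite $r$ there is a $C^r$ root network $\Phi$ with the following property. For all $U$ and $\ell$ there is an $s$, finite if $\ell$ is finite, such that for every $e$ each $C^s$ equivariant map $\R^e\times W\to U$ is $\ell$-represented by $\Phi$ on $W$.}
\medskip

Algebraic subgroups satisfy the descending chain condition. We may therefore assume the Claim for all proper admissible subgroups of $G$.

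Coordinates on the fixed space $W^G$ are linear invariants. We can count them among the parameters $y$ and append them to $\Phi$, so we may assume that $W^G=0$. If $W=0$, then $f$ takes values in $U^G$ and the Claim is clear. Otherwise, replace $W$ by $W\oplus W^*$. This loses nothing, since we can extend $f$ by projection and restrict $\Phi$ afterwards. We still have $W^G=0$, and there is now a non-constant invariant. Hence $\{\rho>0\}$ is dense in $W$. Put $W_1=\{\rho=1\}$.

\subsection*{Step 1: representation on $W_1$}

Let $x_0\in W_1$ be minimal. Its stabiliser $H$ is a proper admissible subgroup, so the Claim gives a $C^r$ root network $\Psi$ for the $H$-module $W$. Take $O$, $R$ and $\widetilde\Psi$ from Lemma~\ref{lem:frame}, and take $c$ from Lemma~\ref{lem:cut}. Define
\[
 \Theta(x)=\bigl(R(x),\widetilde\Psi(R(x),x)\bigr),\qquad \Phi_{x_0}=(c,\;c\,\Theta).
\]
Locally on $O$, we have $\Theta(x)=\bigl(g(x)w_0,\,g(x)\Psi(g(x)^{-1}x)\bigr)$, which is $C^r$. The support of $c$ lies in $O$, so the root network $\Phi_{x_0}$ is $C^r$ on all of $W$.

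Let $f$ be $G$-equivariant and of class $C^s$, with $s$ given by the Claim for $H$. Then $f$ is $\ell$-represented by $\Psi$ with respect to generators $\pi^H$ and $Q^H_j$ for $H$. Let $\widetilde\pi^H$ and $\widetilde Q^H_j$ be their extensions from Lemma~\ref{lem:ext}. If $x\in O$ and $R(x)=gw_0$, then
\begin{equation}\label{eq:local}
 f(y,x)=g\,f(y,g^{-1}x)=\sum_jF_j\bigl(y,\widetilde\pi^H(\Theta(x))\bigr)\,\widetilde Q_j^H(\Theta(x)).
\end{equation}
Where $c>0$, a homogeneous polynomial of degree $d$ in $\Theta$ is $c^{-d}$ times the same polynomial in $c\,\Theta$.

The minimal vectors in $W_1$ form a compact set, by Lemma~\ref{lem:min}(c). So there are finitely many of them, $x_1,\dots,x_k$, with cutoffs $c_1,\dots,c_k$, and a number $\kappa>0$ such that $\max_ic_i\ge2\kappa$ on this compact set. The $c_i$ are continuous invariants, so the same inequality holds on all of $W_1$.

Choose a smooth function $b$ that is $0$ on $(-\infty,\kappa]$ and $1$ on $[2\kappa,\infty)$. The functions
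\[
 \theta_i=b(c_i)\prod_{i'<i}\bigl(1-b(c_{i'})\bigr)
\]
sum to $1$ on $W_1$. Multiply \eqref{eq:local} for $x_i$ by $\theta_i$, and sum over $i$. The negative powers of $c_i$ cause no singularity, because $\theta_i$ vanishes for $c_i\le\kappa$. We conclude that the $C^r$ root network
\[
 \Phi_0=(\Phi_{x_1},\dots,\Phi_{x_k})
\]
has the property in the Claim on the subset $W_1$. Let $s_1$ denote the smoothness that it requires for the given $U$ and $\ell$.

\subsection*{Step 2: the network $\Phi$}

For a large integer $M$, put $\tau=\rho^M$ and
\[
 \Phi(x)=\bigl(x,\ \tau(x),\ \omega(x)\bigr),\qquad \omega(x)=\tau(x)\,\Phi_0\bigl(x/\rho(x)\bigr),
\]
with $\omega=0$ where $\rho=0$. This is a root network, since reciprocals and positive roots of scalars are.

The derivatives of $\Phi_0$ of order at most $r$ are continuous and semialgebraic on $W$, so they grow at most polynomially \cite[Proposition 2.6.2]{BCR}. Hence, on bounded subsets of $\{\rho>0\}$, the derivatives of $\tau$ and $\omega$ of order at most $r$ are $O(\rho^{M-M_0})$, with $M_0$ independent of $M$. Fix $M>M_0$. All these derivatives then tend to zero at the closed set $\{\rho=0\}$, so $\Phi$ is $C^r$.

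\subsection*{Step 3: removing the Taylor series}

For each $d$, the term of degree $d$ in the Taylor expansion of $f(y,\cdot)$ at $0$ is a polynomial equivariant map. It is a combination of the finitely many maps $\pi^\alpha Q_j$ on $W$ that have degree $d$. We choose the coefficients to depend linearly on this term. They are then of class $C^{s-d}$ in $y$.

We shall subtract from $f$ a map that is $\ell$-represented by the identity, and write the remainder $f_1$ as
\begin{equation}\label{eq:polar}
 f_1(y,tx)=\sum_jA_j\bigl(t,y,\pi(\Phi_0(x))\bigr)\,Q_j(\Phi_0(x))\qquad(x\in W_1,\ t\in\R),
\end{equation}
where the $A_j$ vanish to high order at $t=0$.

\emph{Finite $\ell$.} Let $\nu\ge1$ be an integer, to be fixed in Step 4, and let $s=\nu+\max(s_1,\ell)$. Subtract the Taylor terms of degree less than $\nu$. By Taylor's formula with integral remainder, $f_1(y,tx)=t^\nu h(t,y,x)$, where $h$ is equivariant and of class $C^{s-\nu}$. Apply Step 1 to $h$ with parameters $(t,y)$. This gives \eqref{eq:polar}, with each $A_j$ equal to $t^\nu$ times a $C^\ell$ function.

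\emph{Infinite $\ell$.} The Taylor terms define formal power series in $\pi$ whose coefficients are smooth in $y$. By Borel's lemma, these are the Taylor series of smooth functions $F^0_j(y,\cdot)$. Then
\[
 f_1=f-\sum_jF^0_j(y,\pi(x))\,Q_j(x)
\]
is flat along $x=0$, meaning that all its derivatives vanish there. Apply Step 1 to $f_1(y,tx)$ with parameters $(t,y)$. This gives \eqref{eq:polar} with smooth $A_j$.

We can make the $A_j$ flat at $t=0$. Let $A_j^{(d)}$ be the $d$-th derivative of $A_j$ in $t$ at $t=0$. The left side of \eqref{eq:polar} is flat at $t=0$, so for every $d$,
\[
 \sum_jA^{(d)}_j\bigl(y,\pi(\Phi_0(x))\bigr)\,Q_j(\Phi_0(x))=0\qquad(x\in W_1).
\]
Let $\psi$ be a smooth bump function equal to $1$ near $0$. If $\varepsilon_d\to0$ quickly enough, then the Borel series
\[
 A'_j=\sum_{d\ge0}\psi(t/\varepsilon_d)\,\frac{t^d}{d!}\,A^{(d)}_j
\]
converge with all derivatives on compact sets. We use the same $\varepsilon_d$ for all $j$. Then the $A'_j$ together contribute zero to \eqref{eq:polar}, and each $A_j-A'_j$ is flat at $t=0$. We replace $A_j$ by this difference.

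\subsection*{Step 4: leaving polar coordinates}

The continuous invariant map $\pi\circ\Phi_0$ is bounded on $W_1$, since each of its values there is attained on the compact set of minimal vectors in $W_1$. Multiplying by a bump function, we may assume that the $A_j$ vanish when their last argument lies outside a fixed compact set. For $\tau>0$ define
\begin{equation}\label{eq:F}
 F_j(y,\tau,a)=\tau^{-\deg Q_j}\,A_j\bigl(\tau^{1/M},\,y,\,(\tau^{-\deg\pi_i}a_i)_i\bigr),
\end{equation}
and set $F_j=0$ for $\tau\le0$.

Consider a derivative of $F_j$ of order $d\le\ell$, with $(y,a)$ bounded and $0<\tau\le1$. It is bounded by a constant times a negative power of $\tau$ times the supremum of the derivatives of $A_j$ of order at most $d$ at $t=\tau^{1/M}$. The exponent depends only on $d$, $M$ and the degrees of the generators. If $\ell=\infty$, flatness shows that all derivatives of $F_j$ tend to zero as $\tau\to0$. If $\ell$ is finite, the same holds up to order $\ell$ once $\nu$ is large, and this choice of $\nu$ depends on neither $f$ nor $e$. In both cases $F_j$ is $C^\ell$.

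If $\rho(x)>0$, apply \eqref{eq:polar} to the point $x/\rho(x)$ with $t=\rho(x)$. By homogeneity of the generators,
\[
 f_1(y,x)=\sum_jF_j\bigl(y,\tau(x),\pi(\omega(x))\bigr)\,Q_j(\omega(x)).
\]
Both sides are continuous and $\{\rho>0\}$ is dense, so this holds on all of $W$. Since $x$ is a component of $\Phi(x)$, the part subtracted in Step 3 is also $\ell$-represented by $\Phi$. This proves the Claim, and the case $e=0$ is Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:crit}}

Assume (i). Smooth invariants separate closed orbits, by Theorem~\ref{thm:sig} and the smooth activation used in Lemma~\ref{lem:cut}. So $\pi$ separates them. Let $x_0$ be minimal, and take $R$ from Lemma~\ref{lem:frame} and a smooth $c$ from Lemma~\ref{lem:cut}. The smooth equivariant map $cR$ has the form \eqref{eq:compact}, so its value $c(x_0)w_0$ at $x_0$ is fixed by $S_{x_0}$. Hence $S_{x_0}=H_\C$. Every closed orbit contains a minimal vector, so (ii) follows.

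Assume (ii). We prove (i) with parameters, by induction on $G$ as in Appendix~\ref{app:main}. Again we may assume that $W^G=0$, but now we do not enlarge $W$. Let $x_0\in W_1$ be minimal, and use the notation of Appendix~\ref{app:local}.

\emph{The $H$-module $N$ satisfies (ii).} By scaling, we need only consider small vectors. Let $Hv$ be closed, with $v$ so small that $v\in N_\varepsilon$ and $c(x_0+v)>0$. The orbit $G(x_0+v)$ is closed in $O$ by Lemma~\ref{lem:slice}, and its closure lies in $\{c>0\}\subset O$. So it is closed in $W$. By the same lemma, the stabiliser of $x_0+v$ in $G$ is the stabiliser of $v$ in $H$. This group is Zariski dense in $S_{x_0+v}$, and hence in the stabiliser of $v$ in $H_\C$, which lies between the two. If two such vectors $v,v'$ have the same $H$-invariants, then $x_0+v$ and $x_0+v'$ have the same $G$-invariants. They therefore lie in one $G$-orbit, and $v'\in Hv$ by Lemma~\ref{lem:slice}.

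By induction, $v\mapsto f(y,x_0+v)$ is $\infty$-represented by the identity map of $N$, for the group $H$. We now convert the generators for $H$ into generators for $G$.

Since $S_{x_0}=H_\C$, Luna's \'etale slice theorem \cite{Lu73} gives an $H_\C$-invariant polynomial $h$ on $N\otimes\C$, with $h(0)\ne0$, that has the following property. Write $N_h=\{h\ne0\}$. The map $v\mapsto x_0+v$ induces an \'etale map $N_h/\!/H_\C\to(W\otimes\C)/\!/G_\C$, and $G_\C\times_{H_\C}N_h$ is the base change of $W\otimes\C$ along this map.

The base change statement shows that the maps $Q_j(x_0+v)$ generate the regular $H_\C$-equivariant maps from $N_h$ to $U\otimes\C$ over the invariants of $N_h$. An \'etale map is a local analytic isomorphism, so each of these invariants is a holomorphic function of $\pi(x_0+v)$ when $\pi_N(v)$ is small. We take real parts and substitute these expressions for the finitely many generators for $H$. By equivariance and the last assertion of Lemma~\ref{lem:cut}, $f$ is $\infty$-represented by the identity on a set $\{|\pi-\pi(x_0)|<\delta\}$.

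A partition of unity on the compact set $\pi(W_1)$ now gives Step 1 of Appendix~\ref{app:main}, with $\Phi_0$ the identity. We run Steps 3 and 4 with the polynomial invariant $\tau=\rho^D$, and replace \eqref{eq:F} by
\[
 F_j(y,\tau,a)=t^{-\deg Q_j}A_j\bigl(t,y,(t^{-\deg\pi_i}a_i)_i\bigr),\qquad t=\tau^{1/D}.
\]
This represents the flat remainder $f_1$ on $\{\rho>0\}$, by an expression that vanishes on $\{\rho=0\}$.

It remains to see that $f_1(y,x)=0$ when $\rho(x)=0$. In that case $0\in\overline{Gx}$ by Lemma~\ref{lem:min}(c). The real Hilbert--Mumford criterion \cite{Bi,RS} then gives $X\in\mathfrak p$ with $e^{tX}x\to0$ as $t\to\infty$. The convergence is exponential because $X$ is symmetric. By flatness, $f_1(y,x)=e^{-tX}f_1(y,e^{tX}x)$ tends to $0$, so it equals $0$. \qed

\section{Examples}\label{app:ex}

\subsection{Signatures are necessary}

Let $G=Sp(n)$ act on symmetric bilinear forms, and consider the forms $I$ and $-I$. Both have the connected stabiliser $H=Sp(n)\cap O(n)$, which contains $-1$. In the symplectic basis $e_1,e_{1'},e_2,e_{2'},\dots$, let $J=\operatorname{diag}(1,-1,\dots,1,-1)$. Then $u=iJ$ lies in $G_\C$ and maps $I$ to $-I$.

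In any tensor space, the $H$-fixed vectors lie in the summands of even order. On each such summand $u$ acts as $\pm J$, and $J$ normalises $H$. So $u$ permutes the real $H$-fixed vectors. Over an $H$-fixed input $x$, every simple root is $H$-fixed, since $H$ is connected and permutes finitely many roots. Thus $u$ maps the simple roots over $x$ bijectively to those over $ux$.

By induction over the layers, a network that uses \eqref{eq:root} only with $B=1$ satisfies $\Phi(-I)=u\,\Phi(I)$. This remains true if arbitrary functions may be applied to scalars. All scalar outputs therefore agree at $I$ and $-I$. The smooth invariant $\sig(x)\exp(-1/\det(x)^2)$ takes different values at these points.

\subsection{Roots are necessary}

Let $G=Sp(2)$ act on symmetric tensors of order three, and let $x_0=e_1^{\otimes3}+e_{1'}^{\otimes3}$. This vector is minimal, since $(Xx_0,x_0)=3\tr X=0$ for $X\in\mathfrak p$. Its decomposition into two cubes is unique, and exchanging $e_1$ with $e_{1'}$ has determinant $-1$. So its real stabiliser is trivial. By Lemmas~\ref{lem:slice} and~\ref{lem:cut}, the formula $x=g(x_0+v)\mapsto c(x)\,ge_1$, extended by zero, defines a smooth equivariant map to $\R^2$ that is non-zero at $x_0$.

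However, $x_0$ is fixed by $\gamma=\operatorname{diag}(\zeta,\zeta^{-1})\in G_\C$, where $\zeta=e^{2\pi i/3}$. Polynomial layers, signatures and functions of scalars produce only $\gamma$-fixed values from this input. No non-zero vector in $\R^2$ is fixed by $\gamma$, so every such network with vector output vanishes at $x_0$. A root layer for the equation $w_1^{\otimes3}+w_2^{\otimes3}=x$ removes the obstruction. With weight $\sgn(w_1^\top\Omega w_2)$ and output $w_1$, its value at $x_0$ is $\pm(e_1-e_{1'})$.

\subsection{The map $\Phi$ cannot be smooth}

Let $G=Sp(2)$ act on symmetric bilinear forms. The polynomial invariants are the polynomials in $\det$. Suppose that a smooth equivariant map $\Phi$ satisfied \eqref{eq:main} for $U=\R$, and put $a=\pi\circ\Phi$. The Taylor series of $a$ at $0$ is a series in $\det$, so it is even. Hence
\[
 \Delta(t)=|a(tI)-a(-tI)|
\]
is $O(t^d)$ for every $d$. Every smooth invariant $f$ would satisfy $f(tI)-f(-tI)=O(\Delta(t))$ as $t\to0$.

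Let $\psi$ be a smooth bump function supported in $(1/2,2)$, with $\psi(1)=1$. Put
\[
 \varepsilon_k=\Delta(2^{-k})^{1/2}+2^{-k^2},\qquad \phi(t)=\sum_{k\ge1}\varepsilon_k\,\psi(4^kt).
\]
The numbers $\varepsilon_k$ decay faster than every exponential, so $\phi$ is smooth and flat at $0$. Therefore $f(x)=\sig(x)\,\phi(\det x)$ is a smooth invariant. But $f(2^{-k}I)-f(-2^{-k}I)=4\varepsilon_k$, which is not $O(\Delta(2^{-k}))$. This contradiction shows that $r$ must be finite in Theorem~\ref{thm:main}.

\end{document}
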